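\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}

\title[Starred moments determine a typical pattern]{Starred moments determine the pattern of a typical structured random matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A random matrix whose iid entries fill a subset of the unit square has limiting starred moments. Yadav asked whether these moments determine the subset. They do not always, but we prove that they typically do, up to a measure preserving relabelling of the indices. This holds for a Baire generic measurable subset. It also holds for all but an exponentially small fraction of the unions of cells of the regular $n$ by $n$ grid, and there moments of length at most $8n$ suffice. In both cases the pattern is singled out among all measurable patterns, and only words of the form $X^aX^{*b}X^cX^{*d}$ are used. For a Baire generic continuous variance profile, and for every block profile satisfying two explicit algebraic conditions, we find all bounded profiles with the same starred moments. We end with counterexamples and open problems.
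\end{abstract}
\maketitle

\section{Introduction}

Wigner's semicircle law describes the limiting moments of a self adjoint random matrix with independent entries. Its counterpart without symmetry says that an $N$ by $N$ matrix of centered iid entries, divided by $\sqrt N$, converges in starred moments to Voiculescu's circular operator. Other operators appear when some entries are set to zero. Upper triangular matrices, for instance, lead to the DT-operators of Dykema and Haagerup \cite{DH}.

Yadav \cite{Y} considered matrices whose nonzero entries fill a set $S\subset[0,1]^2$ with boundary of measure zero, and expressed their limiting starred moments as integrals of a path counting function. The limits are circular operators over $L^\infty[0,1]$ (see \cite{Sh,D}). In \cite[Section 5.3]{Y} he raised the inverse problem. Which patterns are related by a change of basis, and must patterns that are not so related have different starred moments? We answer both questions for typical patterns.

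Some definitions are needed for the statement. A \textbf{pattern} is any measurable subset of $[0,1]^2$, taken modulo null sets, with the first coordinate indexing rows. Patterns form a complete metric space in which the distance between $S$ and $T$ is the area of $S\triangle T$. More generally, a \textbf{profile} is a bounded measurable function $k\geq0$ which prescribes the variances of the entries. We identify $S$ with the profile $1_S$. A \textbf{configuration} $C$ is a word in $x$ and $x^*$, and $\phi_k(C)$ denotes the corresponding limiting moment. The numbers
$$\phi_k(x^ax^{*b}x^cx^{*d}),\qquad a,b,c,d\geq0,$$
are the \textbf{four-run moments} of $k$. The length of such a moment is $a+b+c+d$.

A pattern $T$ is a \textbf{relabelling} of $S$ if $1_T(s,t)=1_S(\pi(s),\pi(t))$ almost everywhere for a measure preserving map $\pi:[0,1]\to[0,1]$, not necessarily invertible. This is the limiting form of conjugation by a permutation matrix, and it changes no moment. We call $S$ \textbf{audible} if every pattern with the same four-run moments as $S$ is a relabelling of $S$. For general profiles, relabellings are replaced by the \textbf{lifts} of Definition \ref{deflift}, which also preserve all starred moments.

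\begin{thm}[Main Theorem]\label{MT}
\leavevmode
\begin{enumerate}
\item The audible patterns contain a dense $G_\delta$ subset of the space of patterns.
\item There are absolute constants $c_1,c_2>0$ with the following property. Among the $2^{n^2}$ unions of cells of the regular $n$ by $n$ grid, all but a fraction at most $c_1e^{-c_2n}$ are audible, and are so already from their four-run moments of length at most $8n$.
\item In the space of nonnegative continuous functions on $[0,1]^2$ with the uniform metric, the following holds for all $k$ in a dense $G_\delta$ set: a profile has the same four-run moments as $k$ if and only if it is a lift of $k$.
\end{enumerate}
\end{thm}

Nothing is assumed about the competing pattern. In (2), for example, it need not be a union of rectangles. Finitely many traces force it to be one after relabelling. Parts (1) and (3) come from an analytic criterion (Theorem \ref{outerthm}), and part (2) from an algebraic criterion that can be checked on any given block profile (Theorem \ref{blockthm}). Exceptions cannot be avoided. Patterns that are not determined even by all their starred moments are dense, and they make up a fraction at least $4^{-n}$ in (2) when $n\geq2$. The theorem makes no claim about individual curved shapes such as the three discs of \cite{Y}.

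The closest earlier work that we know is by Bisi, Cunden, Hartarsky and Wagner \cite{BCHW}. They show that the limiting singular value distribution does not determine a pattern shaped like a Young diagram, and they classify the diagrams that share this distribution. The limiting eigenvalue distribution, studied for general profiles by Han and Song \cite{HS}, cannot tell a pattern from its transpose. On the positive side, Nica, Shlyakhtenko and Speicher \cite{NSS} showed that a self adjoint band matrix has a semicircular limit exactly when its profile has constant row integrals. This is the analogue of the one block case of Theorem \ref{blockthm}. Hayase \cite{Ha} proved identifiability up to rotation for compound Wishart and signal-plus-noise models.

There are also related results on graphs. Greb\'ik and Rocha \cite{GR} proved that the densities of all trees determine a symmetric kernel up to fractional isomorphism, and our lifts are the directed version of their biregular blowups. Lov\'asz and S\'os \cite{LS} proved that a symmetric step kernel is forced by finitely many subgraph densities. Xiang \cite{X} showed that almost every graph is determined, among graphs of its size, by its generalized spectrum. The difficulty in our problem is that a starred moment is a \emph{sum} of densities of directed trees, and the individual terms are not given.

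Our starting point is that the four-run moments can be assembled into Gram matrices of certain functions on $[0,1]$, one Gram matrix for each point $\zeta$ of the unit circle. Two profiles with equal moments are therefore related by an isometry depending on $\zeta$. We show that for typical profiles this isometry is independent of $\zeta$ and multiplicative, so that it comes from a map of points. Section \ref{sec2} contains the definitions. Section \ref{sec3} treats generic patterns, using the idea behind the uniqueness of outer factors in prediction theory \cite{He}. Section \ref{sec4} treats block patterns and completes the proof of the Main Theorem. Section \ref{sec5} discusses change of basis, counterexamples and open problems.

\section{Preliminaries and Definitions}\label{sec2}

Write $[n]=\{1,\dots,n\}$. Throughout, $\Omega$ is either $[0,1]$ with Lebesgue measure, or $[n]$ with positive weights $w_1,\dots,w_n$ of sum $1$. A profile on $\Omega$ is a bounded measurable function $k:\Omega^2\to[0,\infty)$. It defines operators on $L^2(\Omega)$ by
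$$Kf(s)=\int k(s,t)f(t)\,dt,\qquad K^*f(t)=\int k(s,t)f(s)\,ds.$$
Let $\one$ be the constant function $1$. The \textbf{walk functions} of $k$ are
$$u_m=K^m\one,\qquad v_m=K^{*m}\one\qquad(m\geq0).$$
They are real and bounded. Products of functions, and of vectors in $\CC^n$, are pointwise. Objects attached to a second profile $k'$ carry a prime.

A profile on $[n]$ is called a \textbf{block profile} and is written $(A,w)$, where $A$ is an $n$ by $n$ matrix with nonnegative entries. In this case $K=AD$ and $K^*=A^TD$, with $D=\operatorname{diag}(w)$. We cut $[0,1]$ into consecutive intervals $I_1,\dots,I_n$ of lengths $w_1,\dots,w_n$. If $A$ has entries $0$ and $1$, its \textbf{block pattern} is the union of the cells $I_i\times I_j$ with $A_{ij}=1$.

We now recall the moments. Write the letters of a configuration $C$ in order on the sides of a polygon. A \textbf{polar pairing} of $C$ is a noncrossing pairing of the sides in which every pair consists of one $x$ and one $x^*$. Gluing paired sides produces a tree, and we direct each edge in the way that its letter $x$ runs along the polygon. Then
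\begin{equation}\label{moment}
\phi_k(C)=\sum_{\text{polar pairings of }C}\ \int\prod_{\text{edges }i\to j}k(s_i,s_j)\prod_{\text{vertices }i}ds_i .
\end{equation}
The empty configuration has moment $1$.

For a pattern with boundary of measure zero, \eqref{moment} is the limit of $E[\tr(X_{N,S}^C)]$ found in \cite[Theorem 1.1]{Y}, where $\tr$ is the normalized trace. Indeed, the paths counted there are the walks around these trees with the vertices labelled by distinct colors, and the number of labellings cancels the factorial in that theorem.

For any profile $k$ on $[0,1]$, let the \textbf{approximating matrix} $X_{N,k}$ have entries $\sigma_{ij}X_{ij}/\sqrt N$. Here the $X_{ij}$ are iid with mean $0$, variance $1$ and all moments finite, and $\sigma_{ij}^2$ is the average of $k$ on cell $(i,j)$ of the regular $N$ by $N$ grid. The same standard count gives $E[\tr(X_{N,k}^C)]=\phi_{k_N}(C)+o(1)$, where $k_N$ is the step function with values $\sigma_{ij}^2$. Since $k_N\to k$ boundedly and in $L^1$, the limit is again \eqref{moment}. Sections \ref{sec3} and \ref{sec4} use only formula \eqref{moment}.

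\begin{defn}\label{deflift}
A profile $k'$ on $\Omega'$ is a \textbf{lift} of a profile $k$ on $\Omega$ if there is a measure preserving map $\pi:\Omega'\to\Omega$ such that
$$K'(f\circ\pi)=(Kf)\circ\pi,\qquad K'^*(f\circ\pi)=(K^*f)\circ\pi\qquad\text{for all }f\in L^2(\Omega).$$
\end{defn}

Every relabelling is a lift. A profile $k'$ is a lift of $(A,w)$ exactly when $\Omega'$ has a partition into sets $E_i$ of measure $w_i$ such that almost all row and column averages of $k'$ on $E_i\times E_j$ equal $A_{ij}$.

If $0\leq A_{ij}\leq1$, some lift of $(A,w)$ is a pattern. Identify each cell $I_i\times I_j$ affinely with $[0,1)^2$, and keep the points $(s,t)$ for which the fractional part of $t-s$ is less than $A_{ij}$. We call the result the \textbf{band lift} of $(A,w)$.

\begin{lemma}\label{liftlem}
Let $k'$ be a lift of $k$ through $\pi$. Then $\phi_{k'}(C)=\phi_k(C)$ for every $C$. If moreover $k$ takes only the values $0$ and $1$, and $k'\leq1$, then $k'(s,t)=k(\pi(s),\pi(t))$ almost everywhere.
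\end{lemma}

\begin{proof}
In each term of \eqref{moment}, integrate out the leaves one at a time. Each step applies $K'$ or $K'^*$ to a function of the form $f\circ\pi$. The last step integrates such a function over $\Omega'$. This proves the first claim.

For the second, put $k^\pi(s,t)=k(\pi(s),\pi(t))$. The identity
$$\iint k'(s,t)F(\pi(s),\pi(t))\,ds\,dt=\iint kF$$
holds for indicators of rectangles by the definition of a lift, and hence for all bounded measurable $F$. Therefore
$$\iint|k'-k^\pi|=\iint k'(1-k^\pi)+\iint(1-k')k^\pi=2\iint k(1-k)=0.\qedhere$$
\end{proof}

\section{Recovering a pattern from its asymptotic moments}\label{sec3}

For $m\geq0$ and $\zeta\in\CC$, define a function on $\Omega$ by
$$h_m(\zeta)=\sum_{j=0}^m\zeta^ju_{m-j}v_j .$$
Its constant term in $\zeta$ is $u_m$, and its coefficient of $\zeta^m$ is $v_m$. Let $\TT$ be the unit circle with normalized arc length. The following lemma is the key tool of the paper.

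\begin{lemma}[Four-run moments form a Gram matrix]\label{gram}
For $b,d\geq0$ and $\zeta\in\TT$,
$$\langle h_b(\zeta),h_d(\zeta)\rangle_{L^2(\Omega)}=\sum_{a=0}^{b+d}\zeta^{\,b-a}\,\phi_k(x^ax^{*b}x^{b+d-a}x^{*d}).$$
\end{lemma}

\begin{proof}
In a polar pairing of $x^ax^{*b}x^cx^{*d}$, each pair joins two cyclically neighbouring runs. Let $i,j,p,l$ be the numbers of pairs joining runs $1$ and $2$, runs $2$ and $3$, runs $3$ and $4$, and runs $4$ and $1$. Then
\begin{equation}\label{legs}
a=l+i,\qquad b=i+j,\qquad c=j+p,\qquad d=p+l .
\end{equation}
As there are no crossings, the pairs joining two runs are nested around the point where those runs meet. So each solution of \eqref{legs} in nonnegative integers comes from exactly one polar pairing.

The tree of this pairing consists of four paths with a common endpoint. Those of lengths $i$ and $p$ are directed away from it, and those of lengths $j$ and $l$ towards it. Its contribution to \eqref{moment} is thus $\int u_iv_ju_pv_l$. On the other hand,
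$$\langle h_b(\zeta),h_d(\zeta)\rangle=\sum_{i+j=b}\ \sum_{p+l=d}\zeta^{\,j-l}\int u_iv_ju_pv_l .$$
Group these terms by the value of $a=l+i$. Since $j-l=b-a$ and $j+p=b+d-a$, the lemma follows.
\end{proof}

We regard $h_m$ as an element of $L^2(\TT\times\Omega)$, and we identify $L^2(\Omega)$ with the subspace of functions independent of $\zeta$. Set
\begin{align*}
\cH_+(k)&=\overline{\operatorname{span}}\{\zeta^{r}h_m:\ r,m\geq0\},\\
\cH_-(k)&=\overline{\operatorname{span}}\{\zeta^{-r-m}h_m:\ r,m\geq0\}.
\end{align*}
Elements of $\cH_+(k)$ contain no negative powers of $\zeta$, and elements of $\cH_-(k)$ contain no positive powers. Hence for every profile
\begin{equation}\label{cap}
\cH_+(k)\cap\cH_-(k)\subset L^2(\Omega).
\end{equation}

\begin{defn}
A profile is \textbf{outer} if equality holds in \eqref{cap}.
\end{defn}

\begin{remark}
The triangle $\{s<t\}$ is outer. Here $u_m=(1-s)^m/m!$ and $v_m=s^m/m!$, so $h_m=(1-(1-\zeta)s)^m/m!$. It follows that $(1-\zeta)^ms^m\in\cH_+$. Polynomial multiples of $(1-\zeta)^m$ approximate $1$ in $L^2(\TT)$, and so $s^m\in\cH_+$ for all $m$. Replacing $s$ by $1-s$ and $\zeta$ by $\zeta^{-1}$ deals with $\cH_-$.
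\end{remark}

\begin{thm}\label{outerthm}
Let $k$ be an outer profile. A profile $k'$ has the same four-run moments as $k$ if and only if it is a lift of $k$. In particular, outer patterns are audible.
\end{thm}

\begin{proof}
By Lemma \ref{liftlem}, it is enough to show that a profile $k'$ with the same four-run moments is a lift. By Lemma \ref{gram}, the families $\zeta^rh_m$ and $\zeta^rh'_m$, indexed by $r\in\mathbb Z$ and $m\geq0$, have the same inner products. So $\zeta^rh_m\mapsto\zeta^rh_m'$ extends to an isometry $V$ between their closed spans. It commutes with multiplication by $\zeta$, and it maps $\cH_\pm(k)$ onto $\cH_\pm(k')$. As $k$ is outer and $k'$ satisfies \eqref{cap}, $V$ restricts to an isometry
$$W:L^2(\Omega)\to L^2(\Omega').$$
Now $h'_m=Vh_m=\sum_j\zeta^jW(u_{m-j}v_j)$. Comparing coefficients, we get
\begin{equation}\label{prod}
W(u_iv_j)=u_i'v_j'\qquad(i,j\geq0).
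\end{equation}

Averaging over $\zeta$ is a contraction which fixes $L^2(\Omega)$ and sends each generator of $\cH_+(k)$ to $0$ or to some $u_m$. Since $L^2(\Omega)\subset\cH_+(k)$, the $u_m$ span a dense subspace of $L^2(\Omega)$. Using $\cH_-(k)$, so do the $v_m$. By \eqref{prod} we have $Wu_m=u'_m$ and $Wv_m=v_m'$. Therefore $W\one=\one$, $W$ maps real functions to real functions, and
$$WK=K'W,\qquad WK^*=K'^*W.$$

Next we show that $W$ is multiplicative. By \eqref{prod}, the identity $W(fg)=Wf\cdot Wg$ holds when $f$ is in the span of the $u_i$ and $g$ is in the span of the $v_j$. For such $g$, both $g$ and $Wg$ are bounded, so the identity extends to every $f\in L^2(\Omega)$. Now fix a bounded $f$. Both sides are continuous in $g$ as maps from $L^2(\Omega)$ to $L^1(\Omega')$, so the identity holds for every $g\in L^2(\Omega)$.

Finally, view $\Omega$ as a subset of $\mathbb R$, let $\iota(s)=s$, and put $\pi=W\iota$. This is a real function with $W(\iota^m)=\pi^m$, so
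$$\int\pi^m=\langle W(\iota^m),W\one\rangle=\int\iota^m\qquad(m\geq0).$$
A compactly supported measure on $\mathbb R$ is determined by its moments. Hence $\pi$ is a measure preserving map from $\Omega'$ to $\Omega$. We have $Wf=f\circ\pi$ for polynomials $f$, and by density for all $f\in L^2(\Omega)$. So $k'$ is a lift of $k$.
\end{proof}

To show that outer profiles are common, we first find many on a finite set.

\begin{lemma}\label{zariski}
Fix weights $w$ on $[n]$. The block profile $(A,w)$ is outer for every nonnegative $A$ outside a proper algebraic subset of the space of matrices.
\end{lemma}

\begin{proof}
The formulas $u_m=(AD)^m\one$ and $v_m=(A^TD)^m\one$ make sense for complex $A$. Put $g_m(\xi,\zeta)=\sum_{j}\xi^{m-j}\zeta^ju_{m-j}v_j$. Call $A$ good if the vectors $g_m(\xi,\zeta)$, $m\geq0$, span $\CC^n$ for every $(\xi,\zeta)\neq(0,0)$.

The pairs $(A,[\xi:\zeta])$ at which these vectors fail to span are the common zeros of the $n$ by $n$ minors of $(g_0,g_1,\dots)$. They form a Zariski closed subset of $\CC^{n\times n}\times\mathbb P^1$. Projection along $\mathbb P^1$ is a closed map, so the matrices that are not good form an algebraic set.

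This set is proper. Take $A$ diagonal, such that $AD$ has distinct positive diagonal entries $\lambda_i$. By symmetry and scaling we may assume that $\xi=1$ and $|\zeta|\leq1$. The $i$th coordinate of $\sum_mz^mg_m$ is
$$\frac1{(1-\lambda_iz)(1-\zeta\lambda_iz)} .$$
In any nonempty subfamily of these functions, the one with the largest $\lambda_i$ is the only one with a pole at $1/\lambda_i$. So they are linearly independent, and $A$ is good.

Now let $A$ be good and nonnegative. The minors of the matrix with columns $h_m(\zeta)=g_m(1,\zeta)$ have no common zero, so they generate the unit ideal of $\CC[\zeta]$. By Cramer's rule, the product of a minor with any $f\in\CC^n$ is a $\CC[\zeta]$-linear combination of the $h_m$. Hence $f$ itself is such a combination, and $f\in\cH_+$. The same argument over $\CC[\zeta^{-1}]$, applied to $\zeta^{-m}h_m(\zeta)=g_m(\zeta^{-1},1)$, gives $f\in\cH_-$.
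\end{proof}

\begin{thm}\label{generic}
Outer profiles form a dense $G_\delta$ subset of the space of patterns, and also of the space of nonnegative continuous functions on $[0,1]^2$ with the uniform metric.
\end{thm}

\begin{proof}
For a continuous function $f$ on $[0,1]$ and $\varepsilon>0$, consider the condition
\begin{equation}\label{near}
\dist(f,\cH_+(k))<\varepsilon\quad\text{and}\quad\dist(f,\cH_-(k))<\varepsilon .
\end{equation}
Being outer is the conjunction of countably many such conditions. Both spaces are complete. By Baire's theorem it suffices to show that \eqref{near} defines an open dense set in each.

If uniformly bounded profiles converge in $L^1$, then each $u_m$ and each $v_m$ converges boundedly in $L^2$, and hence so does each $h_m$. Condition \eqref{near} is witnessed by two finite linear combinations of generators. So if it holds for the limit of such a sequence, it holds for all late terms. This gives openness in both spaces.

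For density, fix $k_0$ in one of the spaces and $\eta>0$. Use $n$ equal intervals, with $n$ so large that two things hold. First, $f$ is at $L^2$ distance less than $\varepsilon$ from a step function on these intervals. Second, $k_0$ is within $\eta$ of a profile that is constant on the cells, with matrix $A_0$. For patterns this distance is in $L^1$, and we take $A_0$ with entries $0$ and $1$. For continuous profiles the distance is uniform.

By Lemma \ref{zariski} there is an outer block profile $(A,w)$, with equal weights, whose entries are within $\eta$ of those of $A_0$. In the case of patterns we choose the entries in $[0,1]$. For any lift of $(A,w)$ through the map $\pi$ that sends $I_i$ to $i$, we have $h_m'=h_m\circ\pi$. So both spaces $\cH_\pm$ of the lift contain all step functions on the $I_i$, and the lift satisfies \eqref{near}.

In the case of patterns, the band lift is at distance at most $2\eta$ from $k_0$, and we are done. In the continuous case, let $k_1$ be the lift equal to $A_{ij}$ on $I_i\times I_j$, so that $|k_1-k_0|\leq2\eta$. Approximate $k_1$ in $L^1$ by continuous functions, and truncate them to lie between $\max(k_0-2\eta,0)$ and $k_0+2\eta$. They still converge to $k_1$, so they eventually satisfy \eqref{near}.
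\end{proof}

\section{Block patterns and finitely many moments}\label{sec4}

Lemma \ref{zariski} says nothing about a particular matrix, and all matrices of zeros and ones might lie in its exceptional set. We now give an explicit criterion. For a block profile $(A,w)$ put
\begin{equation}\label{theta}
\theta_i=\frac{(\adj(A)\one)_i\,(\adj(A^T)\one)_i}{w_i^2},\qquad i\in[n],
\end{equation}
where $\adj$ is the adjugate. The two factors in the numerator are the determinants obtained from $A$ by replacing its $i$th column, or its $i$th row, by ones. Recall that $\one$ is \textbf{cyclic} for an $n$ by $n$ matrix $M$ if $\one,M\one,\dots,M^{n-1}\one$ is a basis of $\CC^n$.

\begin{thm}\label{blockthm}
Let $(A,w)$ be a block profile on $[n]$ such that
\begin{enumerate}
\item[(a)] $\one$ is cyclic for $AD$ and for $A^TD$;
\item[(b)] the numbers $\theta_1,\dots,\theta_n$ are distinct.
\end{enumerate}
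A profile $k'$ has the same four-run moments of length at most $8n$ as $(A,w)$ if and only if it is a lift of $(A,w)$.
\end{thm}

\begin{proof}
Lifts have the same moments by Lemma \ref{liftlem}. Suppose conversely that the moments agree. The first step below follows the uniqueness proof for minimal realizations in linear systems theory \cite{K}.

\medskip\noindent\textbf{Step 1: a rational family of linear maps.}
Let $H(\zeta)$ be the $n$ by $n$ matrix with columns $h_0(\zeta),\dots,h_{n-1}(\zeta)$. Let $H'(\zeta):\CC^n\to L^\infty(\Omega')$ send the standard basis to $h'_0(\zeta),\dots,h'_{n-1}(\zeta)$. The matrix $H(0)$ has columns $u_0,\dots,u_{n-1}$, so it is invertible by (a). Hence
$$W(\zeta)=H'(\zeta)H(\zeta)^{-1}$$
is a rational function of $\zeta$ which is regular at $0$. Its values are linear maps from $\CC^n$ to a fixed finite dimensional subspace of $L^\infty(\Omega')$. Dividing $h_m$ and $h_m'$ by $\zeta^m$ does not change $W(\zeta)$, and $\zeta^{-m}h_m(\zeta)\to v_m$ as $\zeta\to\infty$. So by (a), $W$ is also regular at $\infty$. Write $W_0$ and $W_\infty$ for its values at these two points.

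By Lemma \ref{gram}, for $\zeta\in\TT$ the lists $h_0(\zeta),\dots,h_{2n}(\zeta)$ and $h'_0(\zeta),\dots,h'_{2n}(\zeta)$ have the same Gram matrix. They therefore satisfy the same linear relations. It follows that
\begin{equation}\label{Wh}
W(\zeta)h_m(\zeta)=h'_m(\zeta)\qquad(0\leq m\leq2n)
\end{equation}
for all but finitely many $\zeta\in\TT$, and hence as an identity of rational functions.

At $\zeta=0$ this reads $W_0u_m=u_m'$ for $m\leq2n$. Checking on the basis $u_0,\dots,u_{n-1}$, we get $W_0K=K'W_0$. In the same way $W_\infty K^*=K'^*W_\infty$. Thus
$$W_0u_m=u_m',\qquad W_\infty v_m=v_m'\qquad\text{for all }m\geq0 .$$

\medskip\noindent\textbf{Step 2: a polynomial identity.}
Let $\Delta(z)=\det(I-zK)=\det(I-zK^*)$, and put
\begin{align*}
P(z)&=\Delta(z)\sum_mz^mu_m=\adj(I-zK)\one,\\
Q(z)&=\Delta(z)\sum_mz^mv_m=\adj(I-zK^*)\one .
\end{align*}
These are vector valued polynomials of degree at most $n-1$. By the definition of $h_m$ and by Step 1, we have identities of power series in $z$,
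\begin{align*}
\Delta(z)\Delta(\zeta z)\sum_mz^mh_m(\zeta)&=P(z)\,Q(\zeta z),\\
\Delta(z)\Delta(\zeta z)\sum_mz^mh'_m(\zeta)&=W_0P(z)\cdot W_\infty Q(\zeta z).
\end{align*}
We claim that, whenever $\zeta$ is not a pole of $W$,
\begin{equation}\label{PQ}
W(\zeta)\big[P(z)\,Q(\zeta z)\big]=W_0P(z)\cdot W_\infty Q(\zeta z)\qquad\text{for all }z\in\CC .
\end{equation}
Indeed, the two sides agree modulo $z^{2n+1}$ by \eqref{Wh}, and both are polynomials in $z$ of degree at most $2n-2$.

\medskip\noindent\textbf{Step 3: two limits.}
Let $\alpha$ and $\beta$ be the coefficients of $z^{n-1}$ in $P$ and $Q$. Then $\alpha=(-1)^{n-1}\adj(AD)\one$ and $\beta=(-1)^{n-1}\adj(A^TD)\one$. So the vector $\gamma=\alpha\beta$ equals $(\det D)^2\theta$, and by (b) it has distinct coordinates.

Fix $y\neq0$ and put $\zeta=y/z$ in \eqref{PQ}. Divide by $z^{n-1}$ and let $z\to\infty$. Since $\zeta\to0$, we obtain $W_0[\alpha\,Q(y)]=W_0\alpha\cdot W_\infty Q(y)$. The vectors $Q(y)$ span $\CC^n$ by (a). Hence
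\begin{equation}\label{alpha}
W_0(\alpha f)=W_0\alpha\cdot W_\infty f\qquad(f\in\CC^n).
\end{equation}
If instead we fix $z\neq0$, divide by $y^{n-1}$ and let $y\to\infty$, we obtain in the same way
\begin{equation}\label{beta}
W_\infty(\beta f)=W_\infty\beta\cdot W_0f\qquad(f\in\CC^n).
\end{equation}
Put $\gamma'=W_0\alpha\cdot W_\infty\beta\in L^\infty(\Omega')$. Applying \eqref{alpha} and \eqref{beta} in the two possible orders gives
$$W_0(\gamma f)=\gamma'\,W_0f,\qquad W_\infty(\gamma f)=\gamma'\,W_\infty f .$$

\medskip\noindent\textbf{Step 4: the partition.}
As $W_0\one=W_\infty\one=\one$, every polynomial $p$ satisfies
$$W_0\,p(\gamma)=p(\gamma')=W_\infty\,p(\gamma).$$
Every vector in $\CC^n$ has the form $p(\gamma)$, because the coordinates of $\gamma$ are distinct. So $W_0=W_\infty$, and this map is a unital algebra homomorphism from $\CC^n$ to $L^\infty(\Omega')$. It sends the standard basis vectors to the indicators of a partition of $\Omega'$. That is, $W_0f=f\circ\pi$ for a measurable map $\pi:\Omega'\to[n]$.

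For $m<n$ the integrals $\int u_m$ and $\int u_m'$ are equal, as they are the moments of $x^mx^{*m}$. These $u_m$ form a basis, so $\int f\circ\pi=\int f$ for all $f$, and $\pi$ preserves measure. The two relations in Definition \ref{deflift} were proved in Step 1.
\end{proof}

We will verify (a) and (b) for most matrices of zeros and ones. Let $R$ be an $n$ by $n$ matrix of independent uniform signs. We use two known results. Kahn, Koml\'os and Szemer\'edi \cite{KKS} proved that the probability $s_n$ that $R$ is singular is exponentially small in $n$. Luh and O'Rourke \cite[Corollary 1.13 and Remark 1.15]{LO} proved that the probability that $\one$ is not cyclic for $R$ is exponentially small in $n$.

\begin{lemma}\label{random}
Let $A$ be uniformly distributed on $\{0,1\}^{n\times n}$, and let all weights equal $1/n$. Then (a) and (b) hold with probability at least $1-c_1e^{-c_2n}$, for absolute constants $c_1,c_2>0$.
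\end{lemma}

\begin{proof}
We may assume $n\geq2$. Put $R=2A-J$, where $J$ is the matrix of ones. The range of $J$ is spanned by $\one$, so $\one$ is cyclic for $A$ exactly when it is cyclic for $R$. The same holds for the transposes. This settles (a).

Column operations give $\adj(R)\one=2^{n-1}\adj(A)\one$, and likewise for the transposes. So in (b) we may compute $\theta$ from $R$ in place of $A$. We show that
\begin{equation}\label{coll}
\mathbb P(\theta_1=\theta_2)\leq2s_n+2\sqrt{s_n}.
\end{equation}
By symmetry and a union bound over pairs of indices, this proves the lemma.

Let $\epsilon$ and $\delta$ be uniform sign vectors, with $R,\epsilon,\delta$ independent. The matrix $\operatorname{diag}(\epsilon)R\operatorname{diag}(\delta)$ has the same law as $R$. If $R$ is invertible, then for this matrix $\theta_i$ is a common nonzero multiple of
$$\epsilon_i\delta_i\,b_i\,(r_i\cdot\epsilon),$$
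where $r_i$ is the $i$th row of $R^{-1}$ and $b=(R^T)^{-1}\delta$. By Cramer's rule, $b_1=0$ only if $R$ becomes singular when its first row is replaced by $\delta$. So the event $G$ that $R$ is invertible and $b_1\neq0$ has probability at least $1-2s_n$.

On $G$, the equality $\theta_1=\theta_2$ forces $\epsilon$ to be orthogonal to one of the vectors $y_\pm=b_1r_1\pm b_2r_2$. These vectors are nonzero, depend only on $R$ and $\delta$, and are orthogonal to columns $3,\dots,n$ of $R$. Put
$$\rho_\pm=1_G\,\mathbb P(y_\pm\cdot\epsilon=0\mid R,\delta).$$
Let $\tilde\epsilon$ be a further independent sign vector. If $\epsilon$ and $\tilde\epsilon$ are both orthogonal to $y_+$, then replacing the first two columns of $R$ by $\epsilon$ and $\tilde\epsilon$ gives a singular matrix. That matrix again consists of independent uniform signs. Hence $E[\rho_+^2]\leq s_n$, and so $E[\rho_+]\leq\sqrt{s_n}$. The same holds for $\rho_-$, which proves \eqref{coll}.
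\end{proof}

\begin{remark}\label{blockaud}
Suppose that $A$ has entries $0$ and $1$, and that $(A,w)$ satisfies (a) and (b). Let $T$ be a pattern with the same four-run moments of length at most $8n$ as the block pattern of $(A,w)$. By Theorem \ref{blockthm} and Lemma \ref{liftlem}, $T$ is the union of the sets $E_i\times E_j$ with $A_{ij}=1$, for a partition of $[0,1]$ into sets $E_i$ of measure $w_i$. Mapping each $E_i$ to $I_i$ in a measure preserving way shows that $T$ is a relabelling of the block pattern.
\end{remark}

\begin{proof}[Proof of the Main Theorem]
Parts (1) and (3) follow from Theorems \ref{outerthm} and \ref{generic}. Part (2) follows from Lemma \ref{random} and Remark \ref{blockaud}.
\end{proof}

One can also keep the matrix fixed and move the grid lines. This shows that audible patterns are dense within the class of \cite{Y}, where boundaries have measure zero.

\begin{corollary}\label{grid}
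Let $A$ be an invertible matrix of zeros and ones such that $A^{-1}\one$ and $(A^T)^{-1}\one$ have no zero coordinate. Then the block pattern of $(A,w)$ is audible for almost every choice of weights $w$. Moreover, audible block patterns are dense in the space of patterns.
\end{corollary}

\begin{proof}
Conditions (a) and (b) are unchanged by scaling $w$, so we let $w$ range over $(0,\infty)^n$. The numerators in \eqref{theta} are nonzero, so (b) holds for almost every $w$.

Suppose that $\one$ is not cyclic for $AD$. The annihilator of the vectors $(AD)^m\one$ is nonzero and invariant under $DA^T$. So there are $g\in\CC^n\setminus\{0\}$ and $\lambda\neq0$ with $\sum_ig_i=0$ and $DA^Tg=\lambda g$. On the support $F$ of $g$ we have $w_i=\lambda g_i/(A^Tg)_i$. For fixed $F$, the right side is a rational function of $\lambda$ and of the line through $g$, which together range over a variety of dimension $|F|-1$. Hence $(w_i)_{i\in F}$ lies in a fixed proper algebraic subset of $\CC^F$. There are finitely many sets $F$, and the same argument applies to $A^TD$. So (a) holds for almost every $w$, and Remark \ref{blockaud} gives the first claim.

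For the second, it suffices to approximate a union of cells of a regular grid, with an arbitrary matrix $A_0$. Divide every cell into $t^2$ equal cells, and exchange $0$ and $1$ in the small cells on the diagonal. This changes the pattern on a set of area at most $1/t$. The new matrix is $B=A_0\otimes J_t+L\otimes I_t$, where $L$ is diagonal with entries $\pm1$, and $J_t$ and $I_t$ are the matrix of ones and the identity of size $t$.

On vectors with sum zero in each group of $t$ coordinates, $B$ acts as $L\otimes I_t$. On vectors constant on each group, it acts as $tA_0+L$. The determinant of $tA_0+L$ is a polynomial in $t$ that is nonzero at $t=0$. So is each coordinate of $\adj(tA_0+L)\one$ and of $\adj(tA_0^T+L)\one$. Thus $B$ satisfies the hypothesis of the first claim for all large $t$. An arbitrarily small change of the weights now gives an audible pattern.
\end{proof}

\section{Further results and Discussion}\label{sec5}

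\subsection{Pattern and base change}

Starred moments are invariant under unitary changes of basis, but not under arbitrary ones. We therefore read the similarity question of \cite{Y} in the unitary sense, and we allow a small error. Call patterns $S$ and $T$ \textbf{asymptotically similar} if, along a sequence of sizes $N\to\infty$, their approximating matrices can be realized on a common probability space with random unitaries $U_N$ such that
$$E\big[\tr|U_NX_{N,S}U_N^*-X_{N,T}|^2\big]\to0 .$$
The same law is used for the entries $X_{ij}$ of both matrices.

\begin{corollary}
Let $S$ be audible and let $T$ be any pattern. The following are equivalent.
\begin{enumerate}
\item $S$ and $T$ are asymptotically similar.
\item $S$ and $T$ have the same starred moments.
\item $T$ is a relabelling of $S$.
\item $S$ and $T$ are asymptotically similar through deterministic permutation matrices.
\end{enumerate}
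\end{corollary}

\begin{proof}
Assume (1). For each finite $p$, the approximating matrices are bounded in the $L^p$ norm of the trace $E\tr$, since their moments converge. Replace the letters of a configuration one at a time and apply H\"older's inequality. This gives (2). Audibility shows that (2) implies (3), and clearly (4) implies (1).

Assume (3), with relabelling map $\pi$. Let $\bar\pi_N$ be the step function of averages of $\pi$ on $N$ equal intervals. Let $\pi_N$ permute these intervals by translations so as to sort the averages. Then $\bar\pi_N=g_N\circ\pi_N$, where $g_N$ is the increasing rearrangement of $\bar\pi_N$. The increasing rearrangement of $\pi$ is the identity $\iota$, and rearrangement contracts $L^1$ distances. So
$$\|\pi_N-\bar\pi_N\|_1=\|\iota-g_N\|_1\leq\|\pi-\bar\pi_N\|_1\to0,$$
and $\pi_N\to\pi$ in $L^1$. Approximating $1_S$ in $L^1$ by continuous functions, we get $1_S\circ(\pi_N\times\pi_N)\to1_T$ in $L^1$.

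Hence the variances $\sigma_{ij}^2$ for $T$ and the permuted variances for $S$ differ by $o(1)$ on average. Build $X_{N,T}$ from the correspondingly permuted array $X_{ij}$. The inequality $(\sqrt a-\sqrt b)^2\leq|a-b|$ then gives (4).
\end{proof}

\subsection{Patterns that are not audible}

Take a union of cells of a regular grid, and replace one cell by a $2$ by $2$ checkerboard to get a pattern $S$. Replace the same cell by a band of density $1/2$, as in Section \ref{sec2}, to get $T$. Both are lifts of one block profile, so all their starred moments agree. Up to null sets, every relabelling of $S$ has finitely many different rows, and $T$ does not. So $S$ is not determined by its starred moments. Such patterns $S$ are dense.

The same construction applies to an $n$ by $n$ matrix whose upper left $2$ by $2$ corner is the identity, provided that its first two rows agree outside the corner and so do its first two columns. These matrices form a fraction $2^{-4}\cdot2^{-2(n-2)}=4^{-n}$ of all. So the exponential order in part (2) of the Main Theorem is correct.

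\subsection{Block triangular matrices}

Condition (b) cannot be removed from Theorem \ref{blockthm}, even if $A$ is invertible and all starred moments are given. Let
$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},$$
with weights $(a,1-a)$ or $(1-a,a)$, where $0<a<1/2$. Here $u_1=(1,w_2)$ and $v_1=(w_1,1)$, so (a) holds, while $\theta_1=\theta_2=0$. The set where $u_1=1$ has measure $w_1$, so neither profile is a lift of the other.

Nevertheless, the two profiles have the same starred moments. This is an instance of the fact, due to Dykema and Haagerup \cite{DH}, that the distribution of a DT-operator does not depend on the order of the diagonal. Here is a direct argument. Take standard complex Gaussian entries and put both diagonal blocks in Schur form. The result is an upper triangular matrix whose entries above the diagonal are iid Gaussian and independent of the diagonal (see \cite[Section 6.3]{HKPV}). The two profiles differ only in which group of eigenvalues is listed first. Now
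$$\begin{pmatrix}\lambda&t\\0&\mu\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\mu&t\\0&\lambda\end{pmatrix}$$
are conjugate by a unitary that depends only on $\lambda,\mu,t$. Applied to two neighbouring indices, this unitary preserves the conditional law of all the other Gaussian entries. So the diagonal can be reordered without changing any expected starred moment.

\subsection{The number of runs}

Four runs are needed. A configuration with at most three runs is a cyclic rotation of some $x^ax^{*b}$. Its moment is zero unless $a=b$, and is then $\int u_a=\int v_a$. These moments agree for a pattern and its transpose, whereas the transpose can be a relabelling only if $u_1$ and $v_1$ have the same distribution.

\subsection{Open problems}

Both of our criteria require the $u_m$, and also the $v_m$, to span a dense subspace. This fails for many simple shapes, such as a disc lying in the interior of the square. It would be interesting to know which convex patterns are determined by their starred moments. Configurations with more runs may be needed for this. We also do not know whether part (3) of the Main Theorem holds in the $C^\infty$ topology.

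Finally, the block triangular example shows that lifts are not the only source of equal moments. It remains open to describe all profiles that share the starred moments of a block profile satisfying (a) but not (b).

\end{document}
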